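# The Decidability Frontier of Strong Equivalence in Answer Set Programming with Constraints and Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong equivalence of ground answer set programs with constraints is decidable whenever the constraint theory is. We determine for which theories this remains true for programs with variables, where an aggregate constraint may collect an instance-dependent number of terms. We consider safe programs, in which arithmetic occurs only in theory atoms and comparisons, over any decidable theory with finitely many aggregate constraints. Strong equivalence is decidable if and only if each aggregate constraint is equivalent to the conjunction of its subconstraints of some bounded size. It is then coNEXP-complete for theories in NP. In every other case it is $\Pi^0_1$-complete, and so has no complete proof system. We prove a second dichotomy for layered programs, in which aggregation respects a ranking of predicate arguments. For arithmetic conditions on integer sums and counts that may occur in rule bodies, strong equivalence of layered programs is decidable if and only if the conditions can be evaluated with finitely many states.

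## 1 Introduction

Constraint Answer Set Programming combines nonmonotonic rules with constraints from an external theory. To simplify such a program, one needs to know when a group of rules can replace another in every context. This property is *strong equivalence* (Lifschitz et al. 2001). Cabalar et al. (2025) characterize it by equivalence in the logic of Here-and-There with constraints ($\mathrm{HT}_c$), and decide it with an oracle for the theory.

Their results concern ground programs. Users write programs with variables, and a change to such an encoding must be correct for all of its infinitely many instances. Consider two rules in the language of `clingcon` (Banbara et al. 2017):

```
&distinct{ s(T) : uses(T,M) } :- machine(M).
&sum{ s(T); -s(U) } != 0 :- machine(M), uses(T,M), uses(U,M), T != U.
```

The first gives different time slots to all tasks on a machine. The second does so for each pair of tasks, and is redundant. We would like to establish such facts automatically, once for all instances. The difficulty is that the number of terms in the first atom depends on the instance. We call constraints of this kind *aggregate constraints*. Another one appears in

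```
&sum{ d(T) : uses(T,M) } <= cap(M) :- machine(M).
```

For function-free programs without constraints, strong equivalence is decidable and coNEXP-complete (Lin 2002; Eiter et al. 2005). For programs with unrestricted arithmetic or counting, it is approached by theorem proving (Lifschitz et al. 2019; Lifschitz 2022). Recent work on hybrid solvers refines the semantics of theory atoms (Fandinno et al. 2026; Cabalar et al. 2026). To our knowledge, it has not been determined which constraint theories admit a decision procedure for programs with variables.

Our main result (Section 4) answers this for every decidable theory with finitely many aggregate constraints. For safe programs with no arithmetic inside regular atoms, strong equivalence is decidable exactly when every aggregate constraint *decomposes* into subconstraints of bounded size. Thus `&distinct` in rule heads is harmless, whereas `&sum` makes the problem undecidable. The criterion assumes nothing about how the constraints are defined.

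Section 5 shows how much is recovered by restricting the programs. In *layered* programs, every constraint that can be evaluated with finitely many states is admissible, including parity constraints. For arithmetic conditions on integer sums and counts that may occur in bodies, this criterion is again exact. Sections 2 and 3 provide the semantics, and Section 6 gives the complexity of the decomposable case.

## 2 Here-and-There with Constraints

We recall what we need of $\mathrm{HT}_c$ (Cabalar et al. 2016). A *valuation* is a partial map from variables to values. A regular atom is a variable that is either true or undefined. An *interpretation* is a pair $\langle h,t\rangle$ of valuations with $h\subseteq t$; we call $h$ and $t$ its *worlds*.

A constraint atom is evaluated in $h$. In particular, $\mathit{def}(x)$ holds if $h$ defines $x$. Conjunction and disjunction are as usual. An implication $\varphi\to\psi$ holds if, for both $w\in\{h,t\}$, $\langle w,t\rangle\models\varphi$ implies $\langle w,t\rangle\models\psi$. Negation $\neg\varphi$ abbreviates $\varphi\to\bot$ and depends only on $t$. Satisfaction is *persistent*: whatever holds in $\langle h,t\rangle$ holds in $\langle t,t\rangle$.

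A valuation $t$ is a *stable model* of $\Gamma$ if $\langle t,t\rangle\models\Gamma$ and no $h\subset t$ has $\langle h,t\rangle\models\Gamma$. Two $\mathrm{HT}_c$-theories are *strongly equivalent* if they have the same stable models after any set of formulas is added to both.

**Theorem 1** (Cabalar et al. 2025, Theorems 1 and 2). *Over a signature containing the atoms $\mathit{def}(x)$, two $\mathrm{HT}_c$-theories are strongly equivalent if and only if they have the same models.*

## 3 Logic Programs with Variables as $\mathrm{HT}_c$-Theories

### 3.1 Theories with aggregate constraints

**Definition 1** (Theory). A *theory* $\mathfrak T$ consists of an infinite, effectively presented domain $D$, some total operations on $D$, and constraints of two kinds.

- A *plain constraint* $c$ denotes a relation $[\![c]\!]\subseteq D^p$.
- An *aggregate constraint* $c$ denotes a set $[\![c]\!]$ of pairs $(\bar d,M)$, where $\bar d\in D^p$ is a tuple of parameters and $M$ is a finite multiset over $D^q$.

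Each constraint is *external* or *founded*. Equality is external, and the external constraints are closed under complement.

For example, $\mathit{distinct}$ holds if $M$ has no repeated member, and $\mathit{sum}\le y$ holds if the members of $M$ add up to at most the parameter $y$. Linear constraints of fixed length, including difference constraints, are plain comparisons between terms.

The *ground satisfiability problem* of $\mathfrak T$ asks whether finitely many expressions $c(\bar s)$ and $c(\bar s)\{\bar e_1;\dots;\bar e_l\}$, possibly negated, have a common solution in $D$. Their terms are built from unknowns, domain elements and operations. We call $\mathfrak T$ *decidable* if this problem is.

### 3.2 Programs

A *basic term* is a variable $X$ or a constant from $D$. A *regular atom* $p(\bar a)$ and a *constraint variable* $f(\bar a)$ have basic terms as arguments. Each function symbol $f$ is declared *total* or *partial*. *Terms* are built from basic terms and constraint variables by the operations of $\mathfrak T$. A *literal* is an atom preceded by at most two negations.

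A *theory atom* is a plain atom $c(\bar s)$ or an aggregate atom
$$c(\bar s)\{E_1;\dots;E_l\}.$$
Each *element* $E_i$ has the form $\bar e,\bar X:C$. Here $\bar s$ and $\bar e$ are tuples of terms, $\bar X$ is a list of variables called *keys*, and the *condition* $C$ is a conjunction of regular literals and external plain literals. Empty keys and conditions are omitted.

A *rule* has a head, which is an atom or $\bot$, and a body, which is a conjunction of literals. Following Cabalar et al. (2025), founded constraints occur only in heads, and atoms with external constraints contain only total function symbols. Double negation provides choice rules.

A variable is *global* in a rule if it occurs outside the elements. Every other variable is *local* to its element. The keys of an element are local variables and include all local variables of $\bar e$. Its remaining local variables are *projected*. Keys play the role of term tuples in `clingo`: an element contributes once for each value of its keys.

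A rule is *safe* if

- every global variable occurs in an unnegated regular atom of the body, and
- every local variable occurs in an unnegated regular atom of its condition.

A *program* is a finite set of safe rules. Thus a comparison such as $Y=X+1$ may test values, but does not create new ones. Section 4.2 shows that some such restriction is necessary.

### 3.3 $\mathrm{HT}_c$-characterization

We use interpretations $\langle h,t\rangle$ of the ground regular atoms and ground constraint variables in which finitely many regular atoms are true and $h$ defines all variables with a total function symbol.

An *instance* of a rule replaces its global variables by elements of $D$. Within an instance, a *witness* for an element is an assignment to its local variables that makes its condition true in $t$. An *entry* is an element together with the restriction of one of its witnesses to the keys. Each entry determines a ground tuple $\bar e$. By safety, there are finitely many entries.

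The interpretation satisfies $c(\bar s)\{E_1;\dots;E_l\}$ if $h$ defines all terms in $\bar s$ and in the tuples of the entries, and
$$(h(\bar s),M)\in[\![c]\!],$$
where $M$ contains $h(\bar e)$ once for each entry. Plain atoms are treated in the same way, without $M$. A *model* of a program satisfies all instances of its rules, read as implications.

Conditions are evaluated in $t$, so they create no positive dependencies. For conditions over facts, this is ordinary grounding.

Let $U\subseteq D$ be finite and contain the constants of $P$. The $\mathrm{HT}_c$-theory $\tau_U(P)$ consists of the instances of $P$ over $U$ and the axioms $\mathit{def}(f(\bar u))$ for total $f$ and $\bar u$ over $U$. Each aggregate atom is replaced by
$$\bigwedge_S\bigl(\neg\neg\,\mathit{sel}_S\to c(\bar s)\{S\}\bigr).$$
Here $S$ ranges over the sets of possible entries over $U$, and $\mathit{sel}_S$ is the Boolean formula saying that exactly the members of $S$ have a witness. For programs without variables and conditions, this amounts to the translation of Cabalar et al. (2025).

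**Definition 2** (Strong equivalence). Programs $P$ and $Q$ are *strongly equivalent* if $\tau_U(P)$ and $\tau_U(Q)$ are strongly equivalent for every finite $U$ containing their constants.

An interpretation is *over* $U$ if $U$ contains the constants of the programs at hand and the arguments of all true regular atoms.

**Proposition 1.** *Two programs are strongly equivalent if and only if they have the same models.*

*Proof.* Take an interpretation over $U$. By safety, an instance with a value outside $U$ has a false body, and all witnesses take their values in $U$. The interpretation therefore satisfies $P$ exactly when it satisfies $\tau_U(P)$.

Every interpretation is over some finite $U$. Conversely, every model of $\tau_U(P)$ extends to an interpretation over $U$, by giving arbitrary values to the remaining total variables. Now apply Theorem 1. ∎

A *countermodel* for a program $P$ and a rule $r$ is a model of $P$ that is not a model of $r$. If there is none, $P$ *entails* $r$. By Proposition 1, two programs are strongly equivalent exactly when each entails every rule of the other.

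**Lemma 1.** *Let $P$ and $r$ have combined length $n$. The existence of a countermodel over a set of at most $N$ elements can be decided nondeterministically in time $(N+n)^{O(n)}$, with one final query to ground satisfiability whose answer is the output.*

*Proof.* Guess the size of $U$ and represent its nonconstant members by unknowns. For each of $h$ and $t$, guess which regular atoms over $U$ are true and which constraint variables over $U$ are defined.

Next guess the truth values, under some total extension of $t$, of all ground plain atoms arising from $P$ and $r$ over $U$. This determines all entries. Guess in the same way the truth values of the resulting aggregate atoms. The guesses determine whether we have a countermodel, and we reject if not.

Finally, ask whether the guessed theory literals are satisfiable together with the disequalities between all members of $U$. Because of these disequalities, different expressions $f(\bar u)$ can be treated as independent unknowns. Every solution yields a countermodel, and every countermodel yields a successful guess. ∎

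Trying all $N$ shows that strong equivalence is in $\Pi^0_1$ for every decidable theory.

## 4 Strong Equivalence of Programs with Variables

**Definition 3** (Decomposable constraint). Let $k\ge1$. An aggregate constraint $c$ is *$k$-decomposable* if, for all $\bar d$ and $M$,
$$(\bar d,M)\in[\![c]\!]\iff(\bar d,M')\in[\![c]\!]\text{ for all }M'\subseteq M\text{ with }|M'|\le k.$$
It is *decomposable* if this holds for some $k$. It is *hereditary* if $(\bar d,M)\in[\![c]\!]$ and $M'\subseteq M$ imply $(\bar d,M')\in[\![c]\!]$.

A *minimal violation* is a pair $(\bar d,M)\notin[\![c]\!]$ such that $(\bar d,M')\in[\![c]\!]$ for all $M'\subset M$. A constraint is decomposable exactly when it is hereditary and its minimal violations have bounded size. This parallels the classical description of universally axiomatizable classes (Vaught 1954).

### 4.1 Decomposable constraints

We first adapt the small model argument for the Bernays–Schönfinkel class, which also underlies the results of Lin (2002) and Eiter et al. (2005).

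**Theorem 2.** *Suppose that the aggregate constraints in $P$ and $r$, and the complements of the external ones among them, are $k$-decomposable. Let $n$ be the combined length of $P$ and $r$. If there is a countermodel, then there is one over a set of at most $(k+1)n$ elements.*

*Proof.* Let $\langle h,t\rangle$ satisfy $P$ and violate the instance $r\theta$. Replacing $h$ by $t$ if necessary, we may assume that it satisfies the body of $r\theta$ but not its head.

If the head is an aggregate atom, choose at most $k$ entries that alone make it false. If a parameter is undefined in $h$, none is needed. If some entry has an undefined term, that entry suffices. Otherwise use decomposability. Fix one witness for each chosen entry.

Let $U$ consist of the constants, the values of $\theta$ and the values of these witnesses. Then $|U|\le(k+1)n$. Obtain $\langle h',t'\rangle$ by making every regular atom with an argument outside $U$ false in both worlds.

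An instance with a value outside $U$ now has a false body. In every other instance, regular and plain atoms keep their truth values in both worlds. The new witnesses are the old witnesses with values in $U$, so aggregate atoms can only lose entries.

An aggregate constraint in a body is external, so it and its complement are both hereditary. It thus has the same truth value on $(\bar d,M)$ as on $(\bar d,\emptyset)$. Its terms are always defined. Hence bodies keep their truth values. Heads that were true remain true by heredity, and so $\langle h',t'\rangle\models P$.

The head of $r\theta$ remains false, since the chosen entries survive. ∎

The constraint $\mathit{distinct}$ is 2-decomposable. Theorem 2 and Lemma 1 therefore reduce the redundancy question of the introduction to finitely many problems in linear integer arithmetic.

### 4.2 All other constraints

We show that every constraint that is not decomposable can force each object to have a successor.

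A finite set $\Theta$ of Wang tiles is *periodic* if it tiles the torus $\mathbb Z_n\times\mathbb Z_n$ for some $n\ge1$. Periodicity is $\Sigma^0_1$-complete (Gurevich and Koryakov 1972; see Börger et al. 1997, Chapter 3).

Fix a constant $o$. For $\Theta=\{1,\dots,l\}$, let $\mathit{Til}(\Theta)$ consist of the rules
$$
\begin{aligned}
\bot&\leftarrow\neg\mathit{node}(o)\\
\bot&\leftarrow\mathit{succ}(X,Y),\ \neg\mathit{node}(Y)\\
\bot&\leftarrow\mathit{node}(X),\ \mathit{node}(Y),\ \neg\mathit{tile}_1(X,Y),\dots,\neg\mathit{tile}_l(X,Y)\\
\bot&\leftarrow\mathit{succ}(X,X'),\ \mathit{tile}_a(X,Y),\ \mathit{tile}_b(X',Y)\\
\bot&\leftarrow\mathit{succ}(Y,Y'),\ \mathit{tile}_a(X,Y),\ \mathit{tile}_b(X,Y').
\end{aligned}
$$
The fourth rule is included for every horizontally incompatible pair $(a,b)$, and the fifth for every vertically incompatible pair.

**Lemma 2.** *If $\langle t,t\rangle\models\mathit{Til}(\Theta)$ and $\mathit{succ}$ has a cycle in $t$, then $\Theta$ is periodic. Such a cycle exists if every node has a successor. Conversely, if $\Theta$ tiles $\mathbb Z_n\times\mathbb Z_n$, then every directed cycle on $n$ nodes including $o$ extends by tile atoms to a model of $\mathit{Til}(\Theta)$.*

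*Proof.* The members $v_0,\dots,v_{n-1}$ of a cycle are nodes. Choose a tile that is true at each pair $(v_i,v_j)$. The last two rules make this a tiling of the torus. The second claim holds because the set of nodes is finite, nonempty and closed under successors. For the converse, copy the tiling onto the pairs of nodes. ∎

**Theorem 3.** *Let $\mathfrak T$ contain an aggregate constraint $c$ that is not decomposable. From $\Theta$ one can compute a program $P$ and a rule $r$ such that:*

1. *if $\Theta$ is not periodic, then $P$ and $P\cup\{r\}$ are strongly equivalent;*
2. *if $\Theta$ is periodic, then they have different stable models after some finite set of regular facts is added.*

*No regular atom occurs in a head, predicates have arity at most two, and rules have at most three variables.*

*Proof.* *Case 1: $c$ is not hereditary.* Removing members one at a time, we find $\bar d$, a multiset $M=\{u_1,\dots,u_j\}$ and a tuple $u$ such that $(\bar d,M)\notin[\![c]\!]$ and $(\bar d,M\uplus\{u\})\in[\![c]\!]$. Let $r$ be the rule with head $\bot$ and empty body. Let $P$ consist of $\mathit{Til}(\Theta)$ and
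$$c(\bar d)\{u_1;\dots;u_j;\ u,Y:\mathit{succ}(X,Y)\}\leftarrow\mathit{node}(X).$$

For a node without a successor, this atom has the multiset $M$ and is false. So if $P$ has a model, then $\Theta$ is periodic, by persistence and Lemma 2.

Conversely, in the model $\langle t,t\rangle$ provided by Lemma 2, each node has exactly one successor. It is therefore a countermodel.

*Case 2: $c$ is hereditary.* Then $c$ has arbitrarily large minimal violations. Take total constraint variables $\bar y$ without arguments, and total unary function symbols $\bar f$. Let $P$ consist of $\mathit{Til}(\Theta)$ and
$$c(\bar y)\{\bar f(Y),Y:\mathit{item}(Y),\neg\mathit{succ}(X,Y)\}\leftarrow\mathit{node}(X),\tag{1}$$
and let $r$ be the fact
$$c(\bar y)\{\bar f(Y),Y:\mathit{item}(Y)\}.\tag{2}$$

Let $\langle h,t\rangle$ be a countermodel. Since the function symbols are total, $\langle t,t\rangle$ is one too. For each node $X$, the head of (1) is true and (2) is false. Their entries must differ, so $X$ has a successor. By Lemma 2, $\Theta$ is periodic.

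Conversely, take the model from Lemma 2, with $n$ nodes, and a minimal violation $(\bar d,M)$ with $|M|\ge n$. Let $\mathit{item}$ hold for exactly $|M|$ objects, including all nodes. Let $\bar f$ enumerate $M$ on these objects, and give $\bar y$ the value $\bar d$. Then (2) is false. For each node, the head of (1) omits exactly one member of $M$ and is true. We obtain a countermodel $\langle t,t\rangle$.

In both cases, item 1 follows from Proposition 1. For item 2, add the regular atoms of $t$ as facts. Everything defined in $t$ is then forced by a fact or by an axiom $\mathit{def}(x)$. So $t$ is a stable model of the extension of $P$, and it violates $r$. ∎

In these programs, conditions mention only predicates that occur in no head. Undecidability therefore persists if conditions must be evaluated during grounding, or if contexts are restricted to any class containing all finite sets of facts.

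Lemma 2 also explains our restriction on arithmetic. If $X+1$ were allowed inside regular atoms, the rule
$$\bot\leftarrow\mathit{node}(X),\ \neg\mathit{succ}(X,X+1),\ \neg\mathit{succ}(X,o)$$
would give undecidability without any aggregate constraint.

### 4.3 The dichotomy

**Theorem 4** (Main Result). *Let $\mathfrak T$ be a decidable theory with finitely many aggregate constraints. For the safe programs of Section 3.2, the following are equivalent.*

1. *Every aggregate constraint of $\mathfrak T$ is decomposable.*
2. *There is a computable function $N$ such that any two programs $P,Q$ that are not strongly equivalent are distinguished by an interpretation over at most $N(P,Q)$ elements.*
3. *Strong equivalence is decidable.*
4. *Strong equivalence is recursively enumerable.*

*If these conditions fail, strong equivalence is $\Pi^0_1$-complete.*

*Proof.* Item 1 implies item 2 by Theorem 2, and item 2 implies item 3 by Lemma 1. Item 3 implies item 4. If item 1 fails, the problem is $\Pi^0_1$-hard by Theorem 3, so item 4 fails. Membership in $\Pi^0_1$ follows from Lemma 1. ∎

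**Example 1.** Let $\mathit{load}\le k$, for a fixed integer $k\ge1$, be the founded constraint saying that all members of $M$ are nonnegative and add up to at most $k$.

Over $\mathbb Z$ it is $(k+1)$-decomposable: a violation contains a negative member, or at most $k+1$ positive members whose sum exceeds $k$. Over $\mathbb Q$ it is not decomposable, because $n+1$ copies of $k/n$ form a minimal violation for every $n\ge1$.

Hence linear arithmetic with this capacity constraint has decidable strong equivalence over the integers and undecidable strong equivalence over the rationals. The integer case also becomes undecidable when the capacity is a parameter $y$, since $y+1$ copies of $1$ form a minimal violation.

## 5 Strong Equivalence of Layered Programs

Theorem 4 excludes some very common constraints, such as "exactly one". Its proof, however, uses them to relate objects to further objects of the same kind. Many encodings instead relate different kinds of objects, as when each vertex receives exactly one colour. The next definition captures this. It is modelled on stratified sorts in first-order logic (Abadi et al. 2010).

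A *hereditary head* is an aggregate atom that is the head of its rule and has a hereditary constraint.

**Definition 4** (Layered program). A program is *layered* if natural numbers, called *levels*, can be assigned to the argument positions of its predicates and to the variables of each rule so that:

- **(L1)** a variable occurs in regular atoms only at positions of its own level;
- **(L2)** in every aggregate atom that is not a hereditary head, each global variable has a lower level than each local variable;
- **(L3)** in every element, no projected variable has a lower level than a key.

If no aggregate atom contains a global variable, a single level suffices.

### 5.1 Finite-state constraints

**Definition 5** (Finite-state constraint). An aggregate constraint $c$ is *finite-state* if there are a number $\kappa\ge1$, a finite commutative monoid $G$ and a function $g$ into $G$ such that membership of $(\bar d,M)$ in $[\![c]\!]$ depends only on $\bar d$ and on the *state*
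$$\sum_{S\subseteq M,\ |S|\le\kappa}g(\bar d,S).$$
In this sum, equal members of $M$ are treated as different occurrences.

A decomposable constraint is finite-state: use the monoid $(\{0,1\},\vee)$ to record whether a small violation occurs. Complements of finite-state constraints are finite-state. So are comparisons of the number of members with a fixed numeral, comparisons of the minimum or maximum with a parameter, and congruences on sums with a fixed modulus.

**Theorem 5.** *Let $\mathfrak T$ have finitely many aggregate constraints, and let $P\cup\{r\}$ be layered. Suppose that every aggregate atom of $r$ is finite-state, and that every aggregate atom of $P$ is finite-state or a hereditary head. Then one can compute $N$ such that, if there is a countermodel, there is one over at most $N$ elements. In particular, if $\mathfrak T$ is decidable, it is decidable whether $P$ entails $r$.*

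The proof is in the appendix. The method of Theorem 2 is not enough here, because no bounded set of entries fixes the value of a parity constraint. We instead find a set of objects whose removal leaves all relevant states unchanged. Wies et al. (2009) combine universal formulas with cardinality constraints on unary predicates. Theorem 5 counts tuples of any arity and allows projection.

The hereditary heads of $P$ are unrestricted. They may be capacity constraints with variable bounds, or acyclicity constraints. Thus Theorem 5 decides strong equivalence of two programs with a layered union that share such rules and otherwise use finite-state constraints.

### 5.2 Arithmetic constraints

**Definition 6** (Arithmetic constraint). An aggregate constraint $c$ over $\mathbb Z$ is *arithmetic* if
$$(\bar d,M)\in[\![c]\!]\iff\varphi\Bigl(\bar d,\ \sum_{u\in M}\mu(u)\Bigr),$$
where $\mu:\mathbb Z^q\to\mathbb N^l$ has all unit vectors in its image, and $\varphi(\bar y,\bar w)$ is a Boolean combination of inequalities and congruences between integer polynomials, with constant moduli.

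For counts, take $\mu(u)=1$. For sums, take $\mu(u)=(\max(u,0),\max(-u,0))$. By quantifier elimination, every Presburger-definable condition on a sum or a count is arithmetic.

**Theorem 6.** *Let $\mathfrak T$ be a decidable theory over $\mathbb Z$ with finitely many aggregate constraints, each of which is finite-state, or external and arithmetic. Strong equivalence of programs $P,Q$ with $P\cup Q$ layered is decidable if and only if all these constraints are finite-state. Otherwise it is $\Pi^0_1$-complete, even if no aggregate atom contains a global variable.*

Comparison of cardinalities is a known source of undecidability (Grädel et al. 1999). The proof extracts a sufficient substitute for it from any arithmetic constraint that is not finite-state.

*Proof.* Decidability follows from Theorem 5, and membership in $\Pi^0_1$ from Lemma 1.

Let $c$ be external and arithmetic but not finite-state. Let $m\ge1$ be a common multiple of the moduli in $\varphi$, and let $\mathbf e_i$ be the $i$th unit vector. Call $(\bar d,\bar w)$ an *$i$-jump* if $\varphi(\bar d,\bar w)$ and $\varphi(\bar d,\bar w+m\mathbf e_i)$ have different truth values.

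Suppose that, for every $i$, the coordinate $w_i$ were bounded on the $i$-jumps. It would then suffice to record each coordinate exactly up to a threshold, and modulo $m$ beyond it. These records form a finite commutative monoid, so $c$ would be finite-state. After renumbering, we may thus assume that there are 1-jumps with arbitrarily large $w_1$.

On the other hand, fix $\bar d,w_2,\dots,w_l$. Adding $m$ to $w_1$ changes no congruence. An inequality of degree $\delta$ changes its truth value at most $2\delta$ times as $w_1$ increases, and each change accounts for at most $m$ jumps. So there is a constant $b\ge1$, depending only on $\varphi$, such that at most $b$ values of $w_1$ give a 1-jump.

Choose $u_i$ with $\mu(u_i)=\mathbf e_i$, and total constraint variables $\bar y$ without arguments. For $0\le j\le b$, let $E_j$ be the element
$$u_1,X_0:\mathit{node}(X_0),\mathit{succ}(X_0,X_1),\dots,\mathit{succ}(X_{j-1},X_j),$$
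and let
$$A_j=c(\bar y)\{E_j;\ u_1,X:\mathit{pad}_1(X);\ \dots;\ u_l,X:\mathit{pad}_l(X)\}.$$
Obtain $A_j^+$ from $A_j$ by adding $m$ unconditional elements $u_1$. Choose distinct constants $o_0=o,o_1,\dots,o_b$. Let $P$ consist of $\mathit{Til}(\Theta)$ and the rules
$$
\begin{aligned}
\bot&\leftarrow\neg\mathit{succ}(o_j,o_{j+1})&&(0\le j<b),\\
\bot&\leftarrow A_j,\ A_j^+&&(0\le j\le b),\\
\bot&\leftarrow\neg A_j,\ \neg A_j^+&&(0\le j\le b).
\end{aligned}
$$
No aggregate atom contains a global variable. We claim that $P$ has a model exactly when $\Theta$ is periodic.

Let $\langle t,t\rangle\models P$, and let $V_j$ be the set of nodes at which a walk of length $j$ starts. Then
$$V_0\supseteq V_1\supseteq\dots\supseteq V_b\ni o.$$
The last two groups of rules say that each of the $b+1$ numbers $|V_j|+|\mathit{pad}_1|$ is the first coordinate of a 1-jump. The parameters and the other coordinates are the same for all $j$. Two of these numbers are therefore equal, and $V_j=V_{j+1}$ for some $j$.

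Every member of the finite nonempty set $V_j$ then has a successor in $V_j$. So $\mathit{succ}$ has a cycle, and $\Theta$ is periodic by Lemma 2.

Conversely, let $\Theta$ tile $\mathbb Z_n\times\mathbb Z_n$. Passing to a multiple of $n$, assume $n>b$. Apply Lemma 2 to a cycle that begins with $o_0,\dots,o_b$. Then every $V_j$ has $n$ members. Choose a 1-jump $(\bar d,\bar w)$ with $w_1\ge n$. Give $\bar y$ the value $\bar d$, let $\mathit{pad}_1$ have $w_1-n$ members, and let $\mathit{pad}_i$ have $w_i$ members for $i>1$. This is a model of $P$.

Hence $P$ is strongly equivalent to $\{\bot\leftarrow\}$ exactly when $\Theta$ is not periodic. ∎

## 6 Complexity

In the decomposable case, constraints cost no more than variables already do in ordinary programs, provided that the theory is in NP.

**Theorem 7.** *Let ground satisfiability for $\mathfrak T$ be in NP. Suppose that every aggregate constraint is $k$-decomposable for some $k$ at most exponential in the length of its name. Then strong equivalence is coNEXP-complete.*

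*Proof.* To refute strong equivalence, guess a rule of one program that the other does not entail. Theorem 2 gives an exponential bound on the size of a countermodel. The computation of Lemma 1 then takes exponential time. Its query has exponential length, so a certificate for it can be guessed and checked in exponential time.

For hardness, we use that satisfiability of function-free clause sets without equality is NEXP-complete (Lewis 1980). Given such a set, with at least one constant, take a fact $\mathit{dom}(a)$ for each constant $a$. Turn each clause into a rule with head $\bot$ whose body contains the complements of its literals, and $\mathit{dom}(X)$ for each of its variables. By Herbrand's theorem, this program has a model exactly when the clause set is satisfiable. It is thus strongly equivalent to $\{\bot\leftarrow\}$ exactly when the clause set is unsatisfiable. ∎

The table summarizes our results for extensions of linear integer arithmetic. Here $k\ge1$ is a numeral and $y$ is a parameter that may be a variable.

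| Aggregate constraints | All programs | Layered programs |
|---|---|---|
| In heads: $\mathit{distinct}$, disjoint intervals, $\max\le y$, $\mathit{count}\le k$, $\mathit{load}\le k$ | coNEXP-complete | coNEXP-complete |
| In heads and bodies: $\mathit{distinct}$, $\mathit{count}=k$, $\max=y$, parity | $\Pi^0_1$-complete | decidable |
| In heads and bodies: $\mathit{count}\le y$, $\mathit{sum}\le y$ | $\Pi^0_1$-complete | $\Pi^0_1$-complete |

## 7 Conclusion

For ground programs, strong equivalence is decidable whenever the theory is. For safe programs with variables over a decidable theory with finitely many aggregate constraints, we have shown that it is decidable exactly when these constraints are decomposable. A single constraint of any other kind rules out even a complete proof system. Layering extends decidability to all finite-state constraints, and no further among external arithmetic constraints.

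Three questions remain open. The bound of Theorem 5 comes from Ramsey's theorem, and we have not determined the exact complexity of the layered case. For layered programs, we have not classified the constraints outside the scope of Theorem 6. Finally, our semantics does not cover positive recursion through the conditions of aggregates.

## Appendix: Proof of Theorem 5

We begin with a combinatorial lemma. Its last step is the Ramsey argument showing that disjunction has unbounded degree modulo any fixed number (see Barrington et al. 1994; Tardos and Barrington 1998). Projection produces polynomials of unbounded degree, so we first have to find a large set on which the degree is bounded.

**Lemma 3.** *Given $k,b\ge1$, one can compute $N(k,b)$ with the following property. Suppose that*

- *$U$ is a set of $n>N(k,b)$ elements, and $U_0\subseteq U$ has at most $b$ elements;*
- *$G$ is a commutative monoid with at most $b$ elements;*
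- *$J$ is an index set with $|J|\le bn^k$;*
- *for each $j\in J$, we have $g_j\in G$ and a nonempty family $\mathcal W_j$ of subsets of $U$, each of size at most $k$.*

*For $V\subseteq U$, let $F(V)$ be the sum of the $g_j$ for which some member of $\mathcal W_j$ is contained in $V$. Then $F(U\setminus B)=F(U)$ for some nonempty $B\subseteq U\setminus U_0$.*

*Proof.* Say that $B$ *kills* $j$ if it meets every member of $\mathcal W_j$. Then $F(U\setminus B)$ is the sum over the indices that $B$ does not kill. Put $m=b!$ and $s=m\cdot k!$.

*Step 1: reduction to counting modulo $m$.* The multiples of any $a\in G$ become periodic within $b$ steps, with period at most $b$. Hence $(x+m)a=xa$ for all $x\ge m$.

Let $J_a=\{j\in J:g_j=a\}$. For each $a$, choose $\min(m,|J_a|)$ indices from $J_a$, and one member of the family of each chosen index. Let $U_1$ be the union of $U_0$ and these members. Then $|U_1|\le b+bmk$.

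For $B\subseteq U\setminus U_1$, let $\delta(B)\in(\mathbb Z_m)^G$ record, for each $a$, the number of indices in $J_a$ that $B$ kills, modulo $m$. Such a set $B$ kills no chosen index. So in each $J_a$, either no index is killed or at least $m$ survive. Consequently,
$$\delta(B)=0\quad\text{implies}\quad F(U\setminus B)=F(U).\tag{3}$$

*Step 2: bounding the degree.* For $S\subseteq U\setminus U_1$, define
$$\alpha(S)=\sum_{B\subseteq S}(-1)^{|S\setminus B|}\,\delta(B).$$
By Möbius inversion, $\delta(B)=\sum_{S\subseteq B}\alpha(S)$. Moreover, $\alpha(\emptyset)=0$, because the families are nonempty.

Each index $j$ has at most $k^s$ minimal killing sets of size at most $s$. Indeed, all of them are found by starting with the empty set and branching, to depth at most $s$, on the elements of a member of $\mathcal W_j$ that has not yet been met. Let $K_j$ be their union, so that $|K_j|\le sk^s$.

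A set $B$ with $|B|\le s$ kills $j$ exactly when $B\cap K_j$ does. If $|S|\le s$ and $S$ contains some $u\notin K_j$, then $j$ contributes nothing to $\alpha(S)$: for each $B\subseteq S\setminus\{u\}$, its contributions for $B$ and $B\cup\{u\}$ cancel.

Call a set of size $k+1$ *bad* if it is contained in some $K_j$. There are at most $bn^k(sk^s)^{k+1}$ bad sets.

By Ramsey's theorem, we can compute $R\ge k+1$ with this property: whenever the subsets of size at most $k$ of an $R$-element set are coloured with $m^b$ colours, there is an $s$-element subset within which the colour depends only on the size.

A uniformly random $R$-element subset of $U\setminus U_1$ contains, in expectation, at most
$$bn^k(sk^s)^{k+1}\left(\frac{R}{n-b-bmk}\right)^{k+1}$$
bad sets. This tends to $0$ as $n$ grows. Choose $N(k,b)\ge R+b+bmk$ so that it is below $1$ for all $n>N(k,b)$. Then some $R$-element set $Y\subseteq U\setminus U_1$ contains no bad set. It follows that
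$$\alpha(S)=0\quad\text{for all }S\subseteq Y\text{ with }k<|S|\le s.$$

*Step 3: cancellation.* Colour each $S\subseteq Y$ of size at most $k$ by $\alpha(S)$. Choose $B\subseteq Y$ of size $s$ such that $\alpha(S)=\alpha_{|S|}$ for all $S\subseteq B$ of size at most $k$. Then
$$\delta(B)=\sum_{i=1}^{k}\binom{s}{i}\alpha_i.$$
For $1\le i\le k$, the number $\binom si=\frac si\binom{s-1}{i-1}$ is divisible by $m$, because $s/i$ is. Hence $\delta(B)=0$, and (3) completes the proof. ∎

*Proof of Theorem 5.* Fix levels for $P\cup\{r\}$; they can be found by exhaustive search. Let $\langle h,t\rangle$ satisfy $P$ and violate $r\theta$.

Let $U_*$ consist of the constants of $P\cup\{r\}$ and the values of $\theta$. For each level $i$, let $U_i$ consist of $U_*$ and all values at positions of level $i$ in regular atoms true in $t$. By safety and (L1), a variable of level $i$ takes a value in $U_i$ in every instance with a true body, and in every witness.

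We treat the levels in increasing order. Suppose that the sets $U_j$ with $j<i$ already satisfy bounds computable from $P$ and $r$. Below, *bounded* means bounded by a number computable from $P$, $r$ and these bounds. We show that if $n=|U_i|$ exceeds a suitable such number, then $U_i$ can be made smaller.

*Deleting objects.* For $B\subseteq U_i\setminus U_*$, *deleting $B$* means making false, in both worlds, every regular atom that has a member of $B$ at a position of level $i$. This removes $B$ from $U_i$ and enlarges no $U_j$.

Call an instance *relevant* if each of its global variables, of any level $j$, has a value in $U_j$, and those of level $i$ have values outside $B$. The instance $r\theta$ is relevant. After the deletion, every instance that is not relevant has a false body.

In a relevant instance, regular and plain atoms keep their truth values in both worlds. By safety and (L1), the witnesses after the deletion are exactly the old witnesses that give no variable of level $i$ a value in $B$.

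*Tracked atoms.* We track the following instances of aggregate atoms:

- the aggregate atoms of $r\theta$;
- for each aggregate atom of $P$ that is not a hereditary head and has a local variable of level $i$, all its instances in which each global variable, of level $j$, has a value in $U_j$.

By (L2), the global variables in the second item have levels below $i$. So there are boundedly many tracked atoms, and they do not depend on $B$. All of them are finite-state. Let $\kappa$ bound the numbers given by Definition 5, and let $v\ge1$ bound the number of variables in a rule.

For an entry $x$ of a tracked atom, let $\mathcal W_x$ contain, for each witness of $x$, the set of values of its local variables of level $i$. These sets have size at most $v$. The entry survives the deletion of $B$ exactly when some member of $\mathcal W_x$ is contained in $U_i\setminus B$.

There are at most $b'n^v$ different families $\mathcal W_x$, for a bounded $b'$. To see this, fix an element of a tracked atom.

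- If all its keys have level at most $i$, its number of entries is at most a bounded multiple of $n^v$.
- Otherwise, by (L3), it has no projected variable of level $i$. Each $\mathcal W_x$ then consists of a single set of size at most $v$, and there are at most $(n+1)^v$ such sets.

For a set $S$ of at most $\kappa$ entries of one tracked atom, put
$$\mathcal W_S=\Bigl\{\bigcup_{x\in S}W_x\ :\ W_x\in\mathcal W_x\text{ for each }x\in S\Bigr\}.$$
All entries of $S$ survive exactly when some member of $\mathcal W_S$ is contained in $U_i\setminus B$. These members have size at most $k=\kappa v$. There are at most $(b'n^v+1)^\kappa$ different families $\mathcal W_S$, which is at most a bounded multiple of $n^k$.

*Preserving the states.* Consider a tracked atom and a world $w\in\{h,t\}$. If one of its parameters is undefined in $w$, the atom is false there regardless of its entries, and we ignore this pair.

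Otherwise, adjoin an absorbing element to the monoid of its constraint. Assign this element to every $S$ that contains an entry with a term undefined in $w$. Assign to every other $S$ the value given by Definition 5. The sum of these values over the surviving sets $S$ determines the truth value of the atom in $w$.

Let $G$ be the product of these monoids over all remaining pairs of a tracked atom and a world. Its size is bounded. Regard each assigned value as an element of $G$ that is neutral in all other components, and add together the values that belong to the same family $\mathcal W_S$.

We now have the situation of Lemma 3, with $U_i$ as the ground set, $U_*$ as the protected subset, and a bounded $b$. If $n>N(k,b)$, we obtain a nonempty $B\subseteq U_i\setminus U_*$ whose deletion preserves the truth value of every tracked atom in both worlds.

*The result is a countermodel.* Consider an aggregate atom in a relevant instance of $P$.

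- If it has no local variable of level $i$, it keeps its entries.
- If it is a hereditary head, it can only lose entries, so it remains true in each world in which it was true.
- Otherwise it is tracked, and keeps its truth values.

Thus bodies keep their truth values and true heads remain true, so $P$ is still satisfied. All atoms of $r\theta$ keep their truth values, so $r\theta$ is still violated.

We repeat the deletion until $|U_i|\le N(k,b)$. The same $k$ and $b$ serve each time, because the sets of lower level never grow. After the last level, the countermodel is over $\bigcup_iU_i$, whose size has a bound computable from $P$ and $r$. Decidability follows from Lemma 1. ∎
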